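\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\mathrm{R}}
\newcommand{\ark}{\widetilde{\mathrm{R}}}
\newcommand{\aF}{\widetilde{F}}
\DeclareMathOperator{\linspan}{span}

\title{A pigeonhole proof that asymptotic tensor rank\\ is characterized by polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam proved that, over any field, the tensors of a fixed format with asymptotic rank at most $r$ form a Zariski-closed set. Their proof has two parts: a linear relation between Kronecker powers, and an asymptotic analysis of the powers of that relation.

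We give a simpler, self-contained proof. It keeps the linear relation and replaces the asymptotic analysis by the pigeonhole principle, applied to one fixed power. This loses a constant factor, which turns out to be harmless. The proof covers every field, every order and all the admissible functionals of the original paper.

The power that we use is the same for all tensors in the sublevel set. We deduce that for every field, order $k\geq2$ and real $r\geq0$ there are integers $N$ and $q$ such that a $k$-tensor has asymptotic rank at most $r$ exactly when its $N$th Kronecker power has rank at most $q$. We obtain no effective bound on $N$.
\end{abstract}

\section{Introduction}

The asymptotic rank $\ark(T)=\lim_{n\to\infty}\rk(T^{\boxtimes n})^{1/n}$ of a tensor $T$ is the cost per copy of decomposing many copies of $T$ at once. For the $2\times2$ matrix multiplication tensor it equals $2^\omega$, where $\omega$ is the exponent of matrix multiplication \cite{Str88,BCS97}.

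The sets of tensors of bounded rank need not be closed. Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam \cite{CHN} discovered that asymptotic rank behaves better: in each format, the condition $\ark(T)\leq r$ is equivalent to a system of polynomial equations. In this paper we give a simpler proof of their theorem. We begin with its context and with the arguments that were available.

\subsubsection*{Values of asymptotic rank}

The general form of Strassen's asymptotic rank conjecture \cite[Problem~15.5]{BCS97} predicts that the asymptotic rank of a $3$-tensor is its largest flattening rank. Several results point in this direction by showing that asymptotic rank takes few values. Over the complex numbers it takes countably many \cite{BDR}, and on $3$-tensors over a finite field its values form a discrete set \cite{BCL}. The theorem of \cite{CHN} implies that, for every field and order, the values are well-ordered. It also implies that each fixed upper bound on asymptotic rank is decidable over a computable field.

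\subsubsection*{Earlier proofs}

The closest earlier works are \cite{KM} and \cite{CHN}. Kaski and Micha\l ek \cite{KM} exploited the fact that the $n$th Kronecker powers of the tensors of one format span a space of dimension polynomial in $n$. They showed that if no nonzero polynomial of degree $n$ vanishes on a variety of tensors of small asymptotic rank, then all tensors of that format have fairly small asymptotic rank \cite[Theorem~8]{KM}. In \cite{CHN} the same fact gives, for $T$ in the Zariski closure of a set $A$, a relation
\begin{equation}\label{eq:relation}
T^{\boxtimes n}=\alpha_1S_1^{\boxtimes n}+\dots+\alpha_pS_p^{\boxtimes n},\qquad S_1,\dots,S_p\in A,
\end{equation}
with $p$ polynomial in $n$. The difficulty is that a bound $\ark(S_i)\leq r$ need not give a good bound on $\rk(S_i^{\boxtimes n})$. The $S_i$ depend on $n$, and their good decompositions may appear only at much higher powers.

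The known ways around this establish the inequality $\ark(T)^n\leq pr^n$. The proof in \cite[Theorem~2.2]{CHN} raises \eqref{eq:relation} to a second power and records how often each $S_i$ occurs in each term. It treats frequent and rare factors separately, using a threshold that depends on $n$ and an error parameter. It then takes three limits: in the second exponent, in the error parameter, and in $n$. One may instead quote the well-known subadditivity of asymptotic rank (see, e.g., \cite[Section~2]{DLSW}). This moves the work into the proof of subadditivity, which uses either a binomial expansion with a growing exponent or Strassen's duality theorem \cite{Str88,WZ}.

\subsubsection*{New results}

In this paper:
\begin{itemize}
\item We prove the closedness theorem of \cite{CHN} in its full generality from one inequality for one finite power. We need no analysis of a growing second exponent, no threshold between frequent and rare factors, no subadditivity of asymptotic rank and no duality.
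\item We deduce that, over a fixed field, the rank of a single Kronecker power approximates asymptotic rank on a whole format to any prescribed accuracy. For fixed order and $r\geq0$, a single power also decides whether $\ark(T)\leq r$. These powers are not effective.
\end{itemize}

\subsection{Polynomial characterization}

The theorem that we reprove is the following.

\begin{theorem}[{\cite[Theorem~1.2]{CHN}}]\label{th:closed}
Let $\FF$ be a field, let $k\geq2$, and let $V=\FF^{d_1}\otimes\dots\otimes\FF^{d_k}$ with all $d_i\geq1$. For every real $r$, the set $\{T\in V:\ark(T)\leq r\}$ is Zariski-closed.
\end{theorem}

Our observation is that the inequality $\ark(T)^n\leq pr^n$ is more than is needed. An $n$th root will be taken, so we may lose a constant factor. In other words, we may waste one tensor factor out of every $n$ by decomposing it trivially.

With this allowance the estimate becomes a finite one. Suppose that each $S_i$ has a good decomposition at the power $m$, and raise \eqref{eq:relation} to the power $pm$. Every term then has $npm$ factors. Among any $pm$ of them, $m$ are equal. So all but $pm$ of the factors can be collected into powers $S_i^{\boxtimes m}$, and the waste is exactly one factor in $n$. Section~\ref{sec:proof} contains the complete proof.

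The relation \eqref{eq:relation}, and the idea of raising it to a power and reordering the factors, come from \cite{KM,CHN}. What we simplify is the estimate, which makes up most of the proof in \cite{CHN}. The two devices that we use for it are classical. The pigeonhole step is the one that shows that a sum of commuting nilpotent elements is nilpotent, and removing a loss by taking a root is the tensor power trick.

\subsection{Discreteness, computation and single powers}

For completeness we include the two main consequences of Theorem~\ref{th:closed}, with the deductions of \cite{CHN}.

\begin{theorem}[{\cite[Theorems~1.1 and~1.3]{CHN}}]\label{th:known}
Fix a field $\FF$ and an order $k\geq2$.
\begin{enumerate}[\upshape(a)]
\item The asymptotic ranks of the $k$-tensors over $\FF$, of all formats, form a well-ordered set.
\item If $\FF$ is computable, then for each real $r$ some algorithm decides whether a given $k$-tensor $T$ over $\FF$, of any format, has $\ark(T)\leq r$.
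\end{enumerate}
\end{theorem}

Our proof bounds the rank of one power for all tensors of a sublevel set at once. This gives the following.

\begin{theorem}\label{th:single}
Fix a field $\FF$ and an order $k\geq2$.
\begin{enumerate}[\upshape(a)]
\item For every format and every $\eps>0$ there is an integer $N\geq1$ such that all tensors $T$ of that format satisfy $\ark(T)\leq\rk(T^{\boxtimes N})^{1/N}\leq\ark(T)+\eps$.
\item For every real $r\geq0$ there are integers $N\geq1$ and $q\geq0$ such that all $k$-tensors $T$ over $\FF$, of any format, satisfy
\[
\ark(T)\leq r\iff\rk(T^{\boxtimes N})\leq q.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{th:single} is not stated in \cite{CHN}, although it could also be obtained from the estimate there by choosing the $S_i$ independently of $T$.

\subsection{Tensor preliminaries}\label{sec:prelim}

\paragraph{Rank and Kronecker product.}
A $k$-tensor of format $(d_1,\dots,d_k)$ is an element of $\FF^{d_1}\otimes\dots\otimes\FF^{d_k}$. Its rank $\rk(T)$ is the least number of tensors $u_1\otimes\dots\otimes u_k$ with sum $T$. The Kronecker product $S\boxtimes T$ is $S\otimes T$, read as a $k$-tensor by merging the two $i$th legs for each $i$.

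\paragraph{Changing the format.}
This paragraph is used only for Theorems~\ref{th:known} and~\ref{th:single}. Two tensors are equivalent if each is obtained from the other by linear maps on the legs. Their powers then have equal ranks. The flattening rank $\rk_i(T)$ is the rank of $T$ as a matrix with rows indexed by the $i$th leg. It is multiplicative and at most $\rk(T)$, so $\rk_i(T)\leq\ark(T)$. If all $\rk_i(T)$ are at most a positive integer $e$, then Gaussian elimination on each leg produces an equivalent tensor in $(\FF^e)^{\otimes k}$.

\paragraph{Closed sets.}
A subset of a finite-dimensional vector space over $\FF$ is Zariski-closed if it is the common zero set of a family of polynomials over $\FF$. Intersections of closed sets are closed. By Hilbert's basis theorem, finitely many polynomials always suffice, and there is no infinite strictly descending chain of closed sets.

\section{Zariski-closed sublevel sets}

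Throughout this section, $\FF$ is any field and $V$ is a vector space over $\FF$ of finite dimension $D\geq1$.

\subsection{Admissible functionals}

We work in the generality of \cite[Definition~2.1]{CHN}, which costs nothing extra.

\begin{definition}\label{def:admissible}
An \emph{admissible functional} for $V$ assigns a real number $F(X)\geq0$ to each $X\in V^{\otimes n}$, for every $n\geq1$, so that:
\begin{enumerate}[(i)]
\item $F(X+Y)\leq F(X)+F(Y)$ whenever $X$ and $Y$ lie in the same power of $V$;
\item $F(X\otimes Y)\leq F(X)F(Y)$;
\item $F(X_1\otimes\dots\otimes X_\ell)$ does not depend on the order of the factors;
\item $F(\alpha X)=F(X)$ for all nonzero $\alpha\in\FF$;
\item there is a constant $B$ with $F(T)\leq B$ for all $T\in V$.
\end{enumerate}
For $T\in V$, property (ii) and Fekete's lemma allow us to define
\[
\aF(T)=\lim_{n\to\infty}F(T^{\otimes n})^{1/n}=\inf_{n\geq1}F(T^{\otimes n})^{1/n}.
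\]
We write $V_{\leq r}=\{T\in V:\aF(T)\leq r\}$.
\end{definition}

By (i) and (iv), a linear combination of $q\geq2$ elements with $F\leq c$ has $F\leq qc$. (Omit the terms with coefficient zero. If none is left, write $0=X-X$ for one of the elements $X$.)

For $V=\FF^{d_1}\otimes\dots\otimes\FF^{d_k}$, tensor rank is admissible with $B=D$, when products of elements of $V$ are read as Kronecker products. In that case $\aF=\ark$. The points of Strassen's asymptotic spectrum are further examples \cite[Section~3]{CHN}.

\subsection{The pigeonhole argument}\label{sec:proof}

\begin{theorem}\label{th:main}
Let $F$ be an admissible functional for $V$, and let $r<t$ be real numbers. There are a Zariski-closed set $Z\subseteq V$ and an integer $N\geq1$ such that
\[
V_{\leq r}\subseteq Z\subseteq\{T\in V:F(T^{\otimes N})^{1/N}\leq t\}.
\]
\end{theorem}

\begin{proof}
We may assume that $V_{\leq r}$ is nonempty, so $r\geq0$. Fix $s$ with $r<s<t$, and take $n\geq1$ so large that $p=(n+1)^D$ satisfies $pBs^{n-1}\leq t^n$. Put
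\[
W=\linspan\{S^{\otimes n}:S\in V_{\leq r}\},\qquad Z=\{T\in V:T^{\otimes n}\in W\}.
\]
The set $Z$ contains $V_{\leq r}$. It is closed, being the preimage of a linear subspace under a polynomial map.

Each coordinate of $S^{\otimes n}$ is a monomial of degree $n$ in the $D$ coordinates of $S$. There are at most $p$ such monomials, so $\dim W\leq p$. Choose $S_1,\dots,S_p\in V_{\leq r}$, not necessarily distinct, whose $n$th powers span $W$. Since $\aF(S_i)<s$, some $m\geq1$ satisfies $F(S_i^{\otimes m})\leq s^m$ for all $i$. Put $L=pm$ and $N=nL$.

Let $T\in Z$. Then $T^{\otimes N}=(T^{\otimes n})^{\otimes L}$ is a linear combination of $p^L$ products, each having $nL$ factors taken from $S_1,\dots,S_p$. Among any $L$ of these factors, $m$ are equal. We can therefore remove groups of $m$ equal factors from a product until exactly $L$ factors remain. Each of the $(n-1)p$ groups has $F\leq s^m$, and each remaining factor has $F\leq B$. By (ii) and (iii) the product has $F\leq s^{(n-1)L}B^L$. Hence
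\[
F(T^{\otimes N})\leq(pBs^{n-1})^L\leq t^N.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem~2.2 and Corollary~2.4]{CHN}}]\label{cor:closed}
Let $F$ be an admissible functional for $V$. Then $V_{\leq r}$ is Zariski-closed for every real $r$. Consequently, $\aF$ has the same supremum on a nonempty set $A\subseteq V$ as on its Zariski closure.
\end{corollary}

\begin{proof}
For each $t>r$, Theorem~\ref{th:main} gives a closed set between $V_{\leq r}$ and $V_{\leq t}$. The intersection of these sets is $V_{\leq r}$. For the second claim, take $r=\sup_A\aF$. The closed set $V_{\leq r}$ contains $A$, and so it contains the closure of $A$.
\end{proof}

Taking $F$ to be tensor rank proves Theorem~\ref{th:closed}.

\subsection{Consequences for asymptotic rank}

\begin{proof}[Proof of Theorem~\ref{th:known}]
(a) Suppose that $r_1>r_2>\cdots$ are asymptotic ranks of $k$-tensors. By Section~\ref{sec:prelim} they are all attained in $V=(\FF^e)^{\otimes k}$, where $e=\lfloor r_1\rfloor+1$. Then $V_{\leq r_1}\supsetneq V_{\leq r_2}\supsetneq\cdots$ is an infinite strictly descending chain of closed sets, which is impossible.

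(b) If $r<0$, reject every input. Otherwise let $e=\lfloor r\rfloor+1$ and $V=(\FF^e)^{\otimes k}$, and build into the algorithm a finite list of polynomials that defines $V_{\leq r}$. Reject $T$ if one of its flattening ranks exceeds $e$. If none does, compute an equivalent tensor in $V$, and accept exactly when the polynomials vanish on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
(a) Let $V$ be the space of tensors of the given format, and let $\delta=\eps/2$. For $0\leq j\leq\lceil D/\delta\rceil$, let $N_j$ be the integer that Theorem~\ref{th:main} gives for $r=j\delta$ and $t=(j+1)\delta$. Let $N$ be the product of the $N_j$. For $T\in V$ we have $\ark(T)\leq D$, so $j=\lceil\ark(T)/\delta\rceil$ lies in this range. By submultiplicativity,
\[
\ark(T)\leq\rk(T^{\boxtimes N})^{1/N}\leq\rk(T^{\boxtimes N_j})^{1/N_j}\leq(j+1)\delta\leq\ark(T)+\eps.
\]

(b) By Theorem~\ref{th:known}(a) there is a $t>r$ such that no $k$-tensor has asymptotic rank in $(r,t]$. Let $N$ be given by Theorem~\ref{th:main} for $r$, $t$ and $V=(\FF^e)^{\otimes k}$, where $e=\lfloor r\rfloor+1$. Put $q=\lfloor t^N\rfloor$. If $\ark(T)\leq r$, then $T$ is equivalent to an element of $V_{\leq r}$, so $\rk(T^{\boxtimes N})\leq q$. Conversely, $\rk(T^{\boxtimes N})\leq q$ implies $\ark(T)\leq t$, and hence $\ark(T)\leq r$.
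\end{proof}

\section{Discussion and open problems}

We close with one limit on further simplification and two questions.

\begin{itemize}
\item \textbf{Reordering is necessary.}
The proof uses property (iii) once, to bring equal factors together. Without (iii), Corollary~\ref{cor:closed} fails over every infinite field. The following example is modelled on Kakutani's weighted shift, which shows that the spectral radius of operators is discontinuous (see \cite{Ric}).

Choose distinct scalars $\mu,\lambda_0,\lambda_1,\dots$. For $j\geq1$ define a linear form on $V=\FF^2$ by $\ell_j(x,y)=y-\lambda_{\nu(j)}x$, where $\nu(j)$ is the exponent of $2$ in $j$. For $X\in V^{\otimes n}$, let $F(X)=1$ if $(\ell_{j+1}\otimes\dots\otimes\ell_{j+n})(X)\neq0$ for some $j\geq0$, and let $F(X)=0$ otherwise. This satisfies (i), (ii), (iv) and (v). Any $2^{i+1}$ consecutive positive integers include a $j$ with $\nu(j)=i$, so $\aF(1,\lambda_i)=0$ for every $i$. No $\ell_j$ vanishes at $(1,\mu)$, so $\aF(1,\mu)=1$. Thus $V_{\leq0}$ meets the line $x=1$ in an infinite proper subset, and is not closed.

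\item \textbf{Effective bounds.}
In the proof of Theorem~\ref{th:main}, the degree $n$ of the equations of $Z$ can be read off from $D$, $B$, $r$ and $t$. We have no bound on $m$, and therefore none on $N$. Can the integer $N$ in Theorem~\ref{th:single}(a) be bounded by a computable function of the format and a rational $\eps$? Over the algebraic numbers, where tensor rank is computable, such a bound would let us compute asymptotic rank to any precision.

\item \textbf{Discreteness from below.}
It is asked in \cite{CHN} whether a bounded sequence of asymptotic ranks of $k$-tensors can be strictly increasing. Our argument does not answer this. The integer $N$ in Theorem~\ref{th:single}(b) depends on $r$, and we do not control it as $r$ increases to a limit.
\end{itemize}

\end{document}
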